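# SUPERMODULAR GAMES WITH SUP-COMPACT PAYOFFS: TRAPS IN THE SET OF JOINT STRATEGIES AND EXISTENCE OF EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

Which noncompact sublattices of a Euclidean space guarantee an equilibrium point in every supermodular game with upper semicontinuous, sup-compact payoffs? This paper identifies an obstruction, called a trap, which depends only on the set of feasible joint strategies. If there is no trap, the equilibrium points form a nonempty complete lattice. If there is one, and the set is σ-compact and connected by unilateral moves, then some game has no equilibrium point. Closed sublattices are classified without the connectedness assumption. For products of σ-compact sublattices, the criterion is that at most one player lacks a greatest strategy and at most one lacks a least strategy; completeness plays no role. For acyclic networks of stability constraints, it is a condition on the graph.

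*Keywords:* supermodular game, sup-compact payoff, noncompact sublattice, coupled constraints, equilibrium point

*Classification:* 91A10, 06B23

## 1. INTRODUCTION

The subject of this paper is the existence of pure equilibrium points in supermodular games whose set $\mathbb K\subset\mathbb R^m$ of feasible joint strategies is not compact. Flores-Hernández and Montes-de-Oca [4] showed that best responses still exist and increase when compactness is moved from $\mathbb K$ to the upper level sets of the payoffs. Their motivating example is the tandem queue of Yao [13], whose stability constraint is a strict inequality. The question studied here is on which sets $\mathbb K$ such payoffs always yield an equilibrium point.

The classical existence results [6, 9, 10, 12, 16] rest on Tarski's theorem [7] and assume a compact or complete lattice of strategies. Recent extensions weaken the conditions on payoffs, on best responses or on the order, but keep a completeness assumption. Yu [14, 15] allows coupled constraints and takes $\mathbb K$ subcomplete, and Che, Kim and Kojima [1] use complete pseudo lattices. Kukushkin [5] obtains approximate equilibria on arbitrary chains. In the opposite direction, Davis [2] proved that every incomplete lattice has an increasing self-map without fixed points.

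The contribution here is a counterpart of the theorems of Tarski and Davis for the games of [4]. The dividing line is not completeness, but the absence of certain empty boxes, called traps.

- On any sublattice without traps, the equilibrium points form a nonempty complete lattice (Theorem 3.3).
- On a σ-compact sublattice connected by unilateral moves, any trap gives a game without equilibrium points (Theorem 3.4).
- A closed sublattice guarantees an equilibrium point if and only if one of its components under unilateral moves has no trap (Theorem 3.8).

For sets that are neither closed nor connected in this sense, only sufficient conditions are obtained.

The criterion also corrects a statement in [4]. The hypotheses of Theorem 4.2 of that paper do guarantee an equilibrium point for two or three players. For four players they do not, even together with those of its Theorem 4.3.

Section 2 introduces traps and proves a covering lemma. Section 3 contains the main theorems. Section 4 applies them to product sets, to the setting of [4] and to networks of queues, and ends with Round–Robin optimization.

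## 2. TRAPS IN SUBLATTICES OF EUCLIDEAN SPACES

### 2.1. Terminology

There are $n\ge2$ players. A joint strategy is $x=(x_1,\dots,x_n)\in\mathbb R^m$, with $x_i\in\mathbb R^{m_i}$, and $x_{-i}$ is obtained by deleting $x_i$. The scalar coordinates are written $x(p)$, $1\le p\le m$; each is *owned* by one player. The order is componentwise, and $x\ll y$ means strict inequality in all coordinates.

Throughout, $\mathbb K$ is a nonempty sublattice of $\mathbb R^m$. Its projections on the coordinates of player $i$ and on the remaining ones are $A_i$ and $X_{-i}$. Its section at $x_{-i}$ is $A_i(x_{-i})$.

Suprema and infima are taken in $[-\infty,\infty]^m$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$ in every coordinate. The supremum of a nonempty $Z\subset\mathbb R^m$ is the limit of an increasing sequence of finite joins of points of $Z$. In particular, a compact sublattice contains the supremum and the infimum of each nonempty subset. "Dually" refers to reversing the order.

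Two points of $\mathbb K$ are *neighbours* if they differ in the strategy of at most one player. The classes of the equivalence relation so generated are the *components* of $\mathbb K$, and $\mathbb K$ is *linked* if it has only one. Product sets are linked.

**Lemma 2.1.**

a) For $z\in\mathbb K$, the maps $x\mapsto x\vee z$ and $x\mapsto x\wedge z$ preserve neighbours.

b) Each component is a sublattice and contains every point of $\mathbb K$ lying between two of its points.

c) Points $x\le x'$ of one component are joined by a finite increasing sequence of successive neighbours.

*Proof.* Part a) is clear. Let $x=z^0,\dots,z^r=x'$ be successive neighbours. Joining this path with $x$, meeting it with $x$, or joining it with a point between $x$ and $x'$ gives b). For c), use $(z^0\vee\dots\vee z^k)\wedge x'$, $0\le k\le r$. □

### 2.2. Corners and traps

**Definition 2.2.** A point $s\in[-\infty,\infty]^m$ is a *lower corner* of $\mathbb K$ if it is the supremum of a possibly empty subset of $\mathbb K$ and, for every player $i$,

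$$z\in\mathbb K,\quad z_{-i}\ge s_{-i}\quad\Longrightarrow\quad z\vee s\in\mathbb K. \tag{1}$$

*Upper corners* are defined dually. A *trap* is a pair $(s,t)$ consisting of a lower corner $s$ and an upper corner $t\ge s$, with $\mathbb K\cap[s,t]=\emptyset$.

Condition (1) says that a player can always catch up with $s$ once all the others have done so. A set $\mathbb K$ that is a complete lattice in its own order has no trap, but many other sets have none either.

**Lemma 2.3.**

a) If $(s,t)$ is a trap, there are no $z\in\mathbb K$ and $i$ with $s_{-i}\le z_{-i}\le t_{-i}$.

b) If some $X_{-i}$ is compact, then $\mathbb K$ has no trap.

c) If two of the sets $A_i$ lack a greatest element, or two lack a least element, then $\mathbb K$ has a trap.

*Proof.* In a), such a $z$ would give $(z\vee s)\wedge t\in\mathbb K\cap[s,t]$. In b), for corners $s\le t$, the point $s_{-i}\vee\min X_{-i}$ belongs to $X_{-i}$ and lies between $s_{-i}$ and $t_{-i}$, so a) applies. In the first case of c), put $s=\sup\mathbb K$. The premise of (1) never holds, so $(s,+\infty)$ is a trap. The second case is dual. □

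### 2.3. A covering lemma

Call $R\subset\mathbb R^2$ *monotone* if $(u,v)\in R$, $u'\le u$ and $v'\ge v$ imply $(u',v')\in R$. The *quadrant* with apex $(\alpha,\beta)$ is $\{(u,v):u>\alpha,\ v<\beta\}$. If it meets a monotone set, its apex belongs to that set.

For coordinates $p,q$, possibly equal, define the monotone set

$$R_{pq}=\{(u,v): u\le z(p)\text{ and }z(q)\le v\text{ for some }z\in\mathbb K\}.$$

The next lemma is a form of the representation of sublattices due to Topkis [8] and Veinott [11].

**Lemma 2.4.** $x\in\mathbb K$ if and only if $(x(p),x(q))\in R_{pq}$ for all $p,q$.

*Proof.* Necessity is clear. If $z^{pq}\in\mathbb K$ witnesses the condition for $p,q$, then $x=\bigvee_p\bigwedge_q z^{pq}$. □

**Lemma 2.5.** Let $R\subset\mathbb R^2$ be nonempty, monotone and σ-compact, and let $F\subset R$ be compact. There is a countable family of quadrants, with repetitions allowed and all disjoint from $F$, such that a point of $[0,1]^2$ belongs to $R$ if and only if it lies in only finitely many of them.

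*Proof.* Write $R$ as an increasing union of closed monotone sets $R_k\supset F$, by adding the cone $(-\infty,0]\times[0,\infty)$ to compact sets. Put $G=[0,1]^2\setminus R$. It suffices to cover $G$, for each $k$, by countably many quadrants disjoint from $R_k$, so that each point of $R$ lies in finitely many of them. The union of these families then has the required property.

Fix $k$. Cover $G\setminus\overline R$ by quadrants with rational apex outside $R$; these miss $R$ altogether. For $g\in G\cap\overline R$, let $Q_j(g)$ be the smallest quadrant containing $g$ with apex in $2^{-j}\mathbb Z^2$. Use $Q_{j(g)}(g)$, where $j(g)$ is the least $j\ge0$ for which $Q_j(g)$ misses the closed set $R_k$.

Suppose that $x\in R$ lies in infinitely many distinct such quadrants. Only finitely many occur for each value of $j$. Hence there are points $g^l\to e$ with $j(g^l)\to\infty$ whose quadrants contain $x$. The apexes $(\alpha_l,\beta_l)$ tend to $e$, so $e_1\le x_1$ and $e_2\ge x_2$. The apex of $Q_{j(g^l)-1}(g^l)$ lies in $R_k$, so $e\in R_k$.

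Since $g^l\notin R$, either $g^l_1>x_1$ or $g^l_2<x_2$. The cases are symmetric, so assume the first along a subsequence. Then $e_1=x_1<g^l_1$. If $g^l_2<e_2$, then $g^l\in\overline R$ makes $e$ an interior point of $R$, which is impossible for a limit of points of $G$. Thus $\alpha_l<x_1=e_1$ and $\beta_l>g^l_2\ge e_2$. The chosen quadrant therefore contains $e\in R_k$, a contradiction. □

## 3. EXISTENCE OF EQUILIBRIUM POINTS

### 3.1. Admissible games

A game on $\mathbb K$ with payoffs $f_i:\mathbb K\to\mathbb R$ is *admissible* if the following hold for every $i$.

- **(A1)** $f_i(x)+f_i(x')\le f_i(x\wedge x')+f_i(x\vee x')$ whenever $x,x'\in\mathbb K$ and $x_{-i}\le x'_{-i}$.
- **(A2)** $f_i$ is sup-compact: $\{a\in A_i(x_{-i}):f_i(x_{-i},a)\ge r\}$ is compact for all $x_{-i}\in X_{-i}$ and $r\in\mathbb R$.
- **(A3)** $f_i$ is upper semicontinuous (u.s.c.) on $\mathbb K$.

Let $B_i(x)$ be the set of maximizers of $f_i$ on $\{z\in\mathbb K:z_{-i}=x_{-i}\}$. An *equilibrium point* is an $x\in\mathbb K$ with $x\in B_i(x)$ for all $i$. The set $\mathbb K$ has the *equilibrium property* if every admissible game on it has an equilibrium point.

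**Remark 3.1.** Condition (A1) implies that $f_i$ is supermodular in $x_i$ and has increasing differences in $(x_i,x_{-i})$. The converse holds for scalar strategies. It also holds when the sections increase or decrease under inclusion, as assumed in [4]. Indeed, for increasing sections, $y\le y'$, $a\in A_i(y)$ and $a'\in A_i(y')$,

$$f_i(y,a)-f_i(y,a\wedge a')\le f_i(y',a)-f_i(y',a\wedge a')\le f_i(y',a\vee a')-f_i(y',a').$$

Decreasing sections are dual. The same computation applies if $f_i$ has the two properties on all of $X_{-i}\times A_i$.

Part a) below is the monotonicity argument of [4, 10].

**Lemma 3.2.** Assume (A1) and (A2).

a) $B_i(x)$ is a nonempty compact sublattice. If $x\le x'$, $z\in B_i(x)$ and $z'\in B_i(x')$, then $z\wedge z'\in B_i(x)$.

b) Let $Z\subset\mathbb K$ satisfy $w\in B_i(w)$ for all $w\in Z$, and put $s=\sup Z$. If $z\in\mathbb K$ and $z_{-i}\ge s_{-i}$, then $z\vee s\in\mathbb K$ and $f_i(z\vee s)\ge f_i(z)$. The dual statement holds for $\inf Z$.

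*Proof.* Part a) follows from (A2) and from (A1) applied to $z,z'$. In b), assume $Z\neq\emptyset$. For $w\in Z$,

$$f_i(z\vee w)-f_i(z)\ge f_i(w)-f_i(z\wedge w)\ge0.$$

By iteration, all points $z\vee w^1\vee\dots\vee w^k$ with $w^1,\dots,w^k\in Z$ lie in $\{x\in\mathbb K:x_{-i}=z_{-i},\ f_i(x)\ge f_i(z)\}$. This set is compact, so it contains $z\vee s$. □

### 3.2. Sets without traps

**Theorem 3.3.** If $\mathbb K$ has no trap, then the equilibrium points of every game satisfying (A1) and (A2) form a nonempty complete lattice.

*Proof.* Let $e$ be the supremum of a possibly empty set of equilibrium points. It suffices to find a least equilibrium point above $e$.

*Step 1: an upper corner.* By Lemma 3.2 b), $e$ is a lower corner. As $(e,+\infty)$ is not a trap, $\mathbb K'=\{x\in\mathbb K:x\ge e\}$ is nonempty. For $x\in\mathbb K'$, the same lemma shows that $B_i(x)\cap\mathbb K'$ is a nonempty compact sublattice. Let $T_ix$ be its least element. The map $T_i$ is increasing, changes only $x_i$, and depends only on $x_{-i}$.

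As in Tarski's proof, consider

$$D=\{x\in\mathbb K':T_ix\le x\text{ for all }i\},\qquad t=\inf D.$$

The set $D$ contains every equilibrium point above $e$. Call a set *invariant* if each $T_i$ maps it into itself. Then $D$ is invariant: for $x\in D$ and $y=T_ix$, one has $T_iy=y$, and $(T_jy)_j\le(T_jx)_j\le x_j=y_j$ for $j\ne i$.

Hence $t=\inf T_i(D)$ for every $i$, and $t$ is an upper corner by Lemma 3.2 b). The sublattice $J_0=\mathbb K\cap[e,t]$ is nonempty because $(e,t)$ is not a trap. It is invariant because $x\le y\in D$ implies $T_ix\le y$.

*Step 2: a lower corner.* Pick $u^0\in J_0$. Suppose that an invariant sublattice $J_k$, a point $u^k\in J_k$ and distinct coordinates $p_1,\dots,p_k$ have been chosen. Look for a new coordinate $p$ whose owner $i$ satisfies

$$\sup_{x\in J_k}(T_ix)(p)<\sup_{x\in J_k}x(p). \tag{2}$$

If there is one, choose $u^{k+1}\ge u^k$ in $J_k$ with $u^{k+1}(p)$ larger than the left side of (2). Put

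$$p_{k+1}=p,\qquad i_{k+1}=i,\qquad J_{k+1}=\{x\in J_k:x(p)\le u^{k+1}(p)\}.$$

Then $T_{i_{k+1}}(J_k)\subset J_{k+1}$. The other maps do not change coordinate $p$, so $J_{k+1}$ is invariant.

The process stops after some $r\le m$ steps. Write $J=J_r$, $u=u^r$ and $s=\sup J$. Then

$$s=u\vee\sup T_i(J)\quad\text{for every }i. \tag{3}$$

Indeed, the right side is at most $s$. At a chosen coordinate, $s(p_k)\le u^k(p_k)\le u(p_k)$. At any other coordinate owned by $i$, (2) fails. The remaining coordinates are not changed by $T_i$. By (3) and Lemma 3.2 b), $s$ is a lower corner.

*Step 3: the corners coincide.* Since $s\le t$ and there is no trap, there is $w^0\in\mathbb K\cap[s,t]\subset J_0$. Define $w^k=u\vee T_{i_k}w^{k-1}$ for $1\le k\le r$. By induction $w^k\in J_k$. Also $w^k\ge s$, by (3) and the monotonicity of $T_{i_k}$. Thus $w^r=s$ is the greatest element of $J$.

Invariance of $J$ gives $s\in D$, so $s=t$ is the least element of $D$. Invariance of $D$ now gives $T_it=t$ for all $i$. Therefore $t$ is the least equilibrium point above $e$. □

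### 3.3. Linked sets with a trap

Following the idea of Davis, the players will be pushed towards the trap from both sides along two chains. The difficulty is to do this with finite payoffs which also tend to $-\infty$ at the missing boundary points of each section.

**Theorem 3.4.** Let $\mathbb K$ be σ-compact and linked. The following are equivalent:

i) $\mathbb K$ has the equilibrium property;

ii) the equilibrium points of every admissible game form a nonempty complete lattice;

iii) $\mathbb K$ has no trap.

*Proof.* In view of Theorem 3.3, it remains to construct an admissible game without equilibrium points from a trap $(s,t)$. Apply an increasing homeomorphism $[-\infty,\infty]\to[0,1]$ to each coordinate, so that $\mathbb K\subset(0,1)^m$ and $s,t\in[0,1]^m$.

*Step 1: two chains.* Suppose $s\neq\sup\emptyset$. There is an increasing sequence $(c^k)_{k\in\mathbb Z}$ of successive neighbours in $\mathbb K$ such that $c^k\to s$ as $k\to\infty$, and every point of $\mathbb K$ is above some $c^k$. To obtain it, take a sequence increasing to $s$. Extend it backwards by a sequence decreasing to $\inf\mathbb K$ which attains each coordinate infimum that is attained in $\mathbb K$. Then fill in by Lemma 2.1 c).

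Dually, choose $(d^k)_{k\in\mathbb Z}$ decreasing to $t$. If $s=\sup\emptyset$ or $t=\inf\emptyset$, the corresponding chain is absent and is omitted from the formulas below. Note that $c^k\le d^l$ for all $k,l$.

*Step 2: quadrants.* Apply Lemma 2.5 to each $R_{pq}$. Together with Lemma 2.4, it gives a sequence of sets

$$Q_\nu=\{x:x(p_\nu)>\alpha_\nu,\ x(q_\nu)<\beta_\nu\},\qquad \nu=1,2,\dots,$$

with the following properties.

- **(Q1)** A point of $[0,1]^m$ belongs to $\mathbb K$ if and only if it lies in finitely many $Q_\nu$.
- **(Q2)** If $(s(p_\nu),s(q_\nu))\in R_{p_\nu q_\nu}$, then $Q_\nu$ contains no $c^k$ with $k\ge0$. The same holds for $t$ and $d^k$.

For (Q2), include in $F$ the projection of $\{c^k:k\ge0\}\cup\{s\}$ whenever the projection of $s$ lies in $R_{pq}$, and likewise for $t$.

Fix a player $i$. Writing $\mathbf 1$ for a vector of ones, define

$$U_\nu=\{x:x(p_\nu)>\alpha_\nu\}\cup\bigcup_{k:\,c^k\in Q_\nu}\{x:x_{-i}\gg c^k_{-i}-\mathbf 1/\nu\},$$

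$$V_\nu=\{x:x(q_\nu)<\beta_\nu\}\cup\bigcup_{k:\,d^k\in Q_\nu}\{x:x_{-i}\ll d^k_{-i}+\mathbf 1/\nu\}.$$

Both sets are open, $U_\nu$ is increasing, $V_\nu$ is decreasing, and $Q_\nu\subset U_\nu\cap V_\nu$. With $I[\cdot]$ denoting an indicator, put

$$f_i(x)=\sum_{k\in\mathbb Z}2^{-|k|}\bigl(I[x\ge c^k]+I[x\le d^k]\bigr)-\sum_{\nu}I[x\in U_\nu\cap V_\nu]. \tag{4}$$

*Step 3: $f_i$ is finite on $\mathbb K$.* Fix $z\in\mathbb K$. Suppose that $z\in U_\nu$ and $z(p_\nu)\le\alpha_\nu$ for infinitely many $\nu$. For these $\nu$ there are indices $k_\nu$ with

$$c^{k_\nu}\in Q_\nu,\qquad z_{-i}\gg c^{k_\nu}_{-i}-\mathbf 1/\nu.$$

Since $z\not\ge c^{k_\nu}$, the $k_\nu$ are bounded below. By (Q1), each value occurs finitely often. Hence $k_\nu\to\infty$ and $z_{-i}\ge s_{-i}$.

Dually, if $z\in V_\nu$ and $z(q_\nu)\ge\beta_\nu$ infinitely often, then $z_{-i}\le t_{-i}$. By Lemma 2.3 a), these two situations cannot both occur.

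Now assume that $z\in U_\nu\cap V_\nu$ infinitely often. By (Q1), one of the two situations occurs along these $\nu$; by duality, take the first. Along a subsequence, $(p_\nu,q_\nu)=(p,q)$ is constant, $k_\nu\ge0$ and $z(q)<\beta_\nu$. By (1), $w=z\vee s\in\mathbb K$, and

$$w(p)\ge s(p)\ge c^{k_\nu}(p)>\alpha_\nu.$$

If $z(q)\ge s(q)$, then $w(q)=z(q)<\beta_\nu$, so $w$ lies in infinitely many $Q_\nu$. This contradicts (Q1). If $z(q)<s(q)$, then $w(q)=s(q)$, so $(s(p),s(q))\in R_{pq}$. This contradicts (Q2).

*Step 4: the game is admissible.* The first sum in (4) is a uniformly convergent series of supermodular u.s.c. functions. The second is lower semicontinuous. Thus (A3) holds.

Let $\Phi(x)=\sum_\nu I[x\in Q_\nu]$. Its sublevel sets in $[0,1]^m$ are compact and, by (Q1), contained in $\mathbb K$. Since $f_i\le6-\Phi$, (A2) follows.

For (A1), let $u,v$ be the indicators of $U_\nu,V_\nu$, and let $x_{-i}\le x'_{-i}$. If $x\vee x'\in U_\nu$, then $x$ or $x'$ lies in $U_\nu$. If $x\wedge x'\in V_\nu$, then $x$ or $x'$ lies in $V_\nu$. With maxima and minima taken over $\{x,x'\}$,

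$$(uv)(x\vee x')+(uv)(x\wedge x')\le\max u\,\min v+\min u\,\max v\le(uv)(x)+(uv)(x').$$

Summing over $\nu$ proves (A1).

*Step 5: there is no equilibrium point.* Let $z\in\mathbb K$. Then $z\notin[s,t]$, and by duality assume $z\not\ge s$. Choose $k$ with $z\ge c^{k-1}$ and $z\not\ge c^k$. Let $i$ be the player who moves from $c^{k-1}$ to $c=c^k$. Then $z_{-i}\ge c_{-i}$, so $z\vee c$ is a feasible deviation for $i$.

This deviation strictly increases the first sum in (4). Indeed, the term $I[x\ge c^k]$ is gained, and no term is lost because $c\le d^l$ for all $l$.

It does not increase the second sum. Suppose $z\vee c\in U_\nu\cap V_\nu$. Then $z\in V_\nu$. If $z\notin U_\nu$, then necessarily $c(p_\nu)>\alpha_\nu$. Moreover $c(q_\nu)<\beta_\nu$, since either $(z\vee c)(q_\nu)<\beta_\nu$ or $Q_\nu$ contains some $d^l\ge c$. Thus $c\in Q_\nu$, and $z_{-i}\ge c_{-i}$ gives $z\in U_\nu$ after all.

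Hence $f_i(z\vee c)>f_i(z)$. □

**Remark 3.5.** Linkedness cannot be dropped. The diagonal of $\mathbb R^2$ has a trap, yet each of its points is an equilibrium point of every two-player game.

### 3.4. Closed sets

A component $C$ is *capped* if there are $i$ and $u\in C$ with $x_{-i}\le u_{-i}$ for all $x\in C$. Equivalently, at most one player lacks a greatest strategy within $C$. *Floored* is the dual notion. A set is *saturated* if it is a union of components.

**Lemma 3.6.** Let $\mathbb K$ be closed. If a point of a floored component is below a point of a capped component, then some component is both capped and floored.

*Proof.* Call the points $d\le u$. Moving them within their components, assume that $x_{-i}\le u_{-i}$ on the component of $u$, and $x_{-j}\ge d_{-j}$ on that of $d$. It is shown first that the compact sublattice $L=\mathbb K\cap[d,u]$ has a component with a greatest and a least element.

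Call $v\in L$ a *peak* if all its neighbours in $L$ are below it; $u$ is one. By Lemma 2.1 a), a neighbour in $L$ of a point below a peak is also below that peak. Hence the infimum $v$ of all peaks is a peak, and is the greatest element of its component $C$ in $L$.

Let $b=\inf C\in L$, and let $P$ be the set of coordinates at which this infimum is not attained in $C$. Choose $c^k\in C$ decreasing to $b$ and equal to $b$ outside $P$. For $x\in L\cap[b,v]$, put $P(x)=\{p\in P:x(p)=b(p)\}$. For large $k$, the point $x\wedge c^k$ equals $b$ on $P(x)$ and $c^k$ elsewhere.

If $P(x)\neq\emptyset$, let $y$ be the greatest point of $L\cap[b,v]$ equal to $b$ on $P(x)$. Then $P(y)=P(x)$ and $y\ne v$, so $y$ is not a peak. It therefore has a neighbour $y'\ne y$ in $L\cap[y,v]$, and $P(y')\subsetneq P(x)$. For large $k$, the points $x\wedge c^k=y\wedge c^k$ and $y'\wedge c^k$ are neighbours. Starting from $x=b$, at most $m$ such steps join $b$ to $c^k$. Thus $b\in C$.

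Now let $x$ lie in the component of $\mathbb K$ containing $C$. Then $x\vee u$ is in the component of $u$, so $x_{-i}\le u_{-i}$. Also $(x\vee d)\wedge u\in C$, so $x_{-i}\le v_{-i}$. Dually $x_{-j}\ge b_{-j}$. □

**Lemma 3.7.** Let $\mathbb K$ be closed, with no component both capped and floored. Then there is a decreasing subset $\Delta$ of $\mathbb K$ which contains every capped component, meets no floored one, and is a Boolean combination of finitely many closed saturated sets.

*Proof.* A *cut* is a saturated set of the form $\{x\in\mathbb K:x(p)\le\theta\}$. Let $\Delta_q$ be the union of the cuts on which $x(q)\le w(q)$ for some fixed $w\in\mathbb K$, depending on the cut. Put

$$\Delta=\bigcup_i\ \bigcap_{q\text{ not owned by }i}\Delta_q .$$

For each $p$, a union of cuts in coordinate $p$ is open or closed in $\mathbb K$. So $\Delta$ has the required form.

If $z\in\Delta$, there are a player $i$, a finite intersection of cuts $H\ni z$, and $w\ge z$ in $\mathbb K$ with $x_{-i}\le w_{-i}$ on $H$. Let $u$ be the greatest element of $H\cap[z,w]$. For $x\in H$ one has $(x\vee z)\wedge w\le u$, so $x_{-i}\le u_{-i}$. Thus $z$ is below a point of a capped component. By Lemma 3.6, its own component is not floored.

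Conversely, let a component be capped by $i$ and $u$. By Lemma 2.1 a), $H=\{x\in\mathbb K:x_{-i}\le u_{-i}\}$ is saturated. It is the intersection of the sets $H_q=\{x\in\mathbb K:x(q)\le u(q)\}$, with $q$ not owned by $i$.

Any $H_p$ that is minimal under inclusion among these is saturated. Otherwise, take neighbours $x\in H_p$ and $x'\notin H_p$. Let $v$ be the meet of $x'$ with one point of $H_q\setminus H_p$ for each $H_q\ne H_p$. Then $x\wedge v\in H$ and $v\notin H$ are neighbours, which is impossible.

Each $H_q$ contains a minimal $H_p$, which is therefore a cut on which $x(q)\le u(q)$. Hence $H\subset\Delta$. □

**Theorem 3.8.** For closed $\mathbb K$, the following are equivalent:

i) $\mathbb K$ has the equilibrium property;

ii) some component of $\mathbb K$ has no trap;

iii) some component is both capped and floored.

*Proof.* Let $C$ be as in iii), capped by $i$ and $u$, and let $s\neq-\infty$ be a lower corner of $C$. By (1), $u\vee s\in C$. So $s$ is finite, belongs to the closed set $\mathbb K$, and belongs to $C$ by Lemma 2.1 b). The dual holds for upper corners, so $C$ has no trap. Next, ii) implies i) by Theorem 3.3, since no deviation leaves a component.

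Suppose that iii) fails, and take $\Delta$ from Lemma 3.7. Let $\varepsilon(x)=-1$ on $\Delta$ and $\varepsilon(x)=1$ elsewhere. Let $\gamma(x)$ count the members containing $x$ of the finite family of closed saturated sets in that lemma. Both functions are constant on components. For each $i$ they are thus functions of $x_{-i}$, and $\varepsilon$ is an increasing one.

Choose $w^0,w^1,\ldots\in\mathbb K$ increasing to $\sup\mathbb K$, with each coordinate constant if its supremum is attained, and strictly increasing otherwise. Let $\kappa_j(x)$ be the least $k$ with $x_j\le w^k_j$.

Choose a continuous increasing $h_i:X_{-i}\to\mathbb R$ such that $h_i(x_{-i})$ is at least every coordinate of $w^{\kappa_j(x)+1}$, for all $j\neq i$. It is obtained by majorizing one step function per scalar coordinate with a piecewise linear function, and taking the maximum. Define the continuous increasing function $l_i$ dually, and set

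$$f_i(x)=2\gamma(x)+\sum_{p\text{ owned by }i}\Bigl[\frac{\varepsilon(x)\arctan x(p)}{2m}-\bigl(x(p)-h_i(x_{-i})\bigr)^+-\bigl(l_i(x_{-i})-x(p)\bigr)^+\Bigr].$$

Each bracket has increasing differences in $(x(p),x_{-i})$, which gives (A1). On each closed section, $f_i$ is continuous and tends to $-\infty$ at infinity, which gives (A2). Near a point $x$, either $\varepsilon$ and $\gamma$ have their values at $x$, or $2\gamma$ is smaller by at least $2$. The arctangent terms total less than $1$ in absolute value, so (A3) holds.

Let $z\notin\Delta$ be an equilibrium point. Choose $i$ maximizing $\kappa_i(z)$, and put $k=\max_{j\ne i}\kappa_j(z)$ and $w=w^{k+1}$. All coordinates of $w$ are at most $h_j(z_{-j})$, for every $j$. So $z$ has no neighbour other than itself in $[z,z\vee w]$, since moving to one would be profitable.

The map $\rho(x)=z\vee(x\wedge w)$ preserves neighbours. If $x_{-i}\le z_{-i}$, then $\rho(x)$ is a neighbour of $z$, so $\rho(x)=z$. For a neighbour $x'$ of $x$ it follows that $\rho(x')=z$, that is, $x'\wedge w\le z$. At each coordinate not owned by $i$, either $w$ exceeds $z$ or $z$ attains the supremum over $\mathbb K$. Hence $x'_{-i}\le z_{-i}$.

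By induction along paths, the component of $z$ is capped, contrary to $z\notin\Delta$. Dually, an equilibrium point in $\Delta$ would lie in a floored component. So the game has no equilibrium point. □

## 4. APPLICATIONS AND EXAMPLES

### 4.1. Product sets

**Corollary 4.1.** Let $\mathbb K=A_1\times\dots\times A_n$, with each $A_i$ a σ-compact sublattice. Then $\mathbb K$ has the equilibrium property if and only if at most one $A_i$ lacks a greatest element and at most one lacks a least element.

*Proof.* Necessity follows from Lemma 2.3 c) and Theorem 3.4. For sufficiency, suppose that $A_j$ has a greatest element $g_j$ for $j\ge2$. Let $s\ne-\infty$ be a lower corner, and take $c\le s$ in $\mathbb K$. Applying (1) to $z=(c_1,g_2,\dots,g_n)$ gives $s_1\in A_1$. Applying it to $(s_1,g_2,\dots,g_n)$ with $g_j$ replaced by $c_j$ gives $s_j\in A_j$. So $s\in\mathbb K$. The dual holds for upper corners, and there is no trap. □

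For instance, one player may choose from $\mathbb R^{m_1}$ and all the others from $\mathbb Q\cap[0,1]$. This is not vacuous: the payoffs $f_i=-\Phi$, with $\Phi$ as in the proof of Theorem 3.4, are admissible on any σ-compact sublattice.

### 4.2. Nested sections

Theorem 4.2 of [4] assumes that $\mathbb K$ has a least element $S$ and that each section map $A_i(\cdot)$ increases or decreases under inclusion. It requires $A_i$ to be compact in the first case, and $A_i(S_{-i})$ in the second. In the second case $A_i(S_{-i})=A_i$, so every $A_i$ is compact.

**Corollary 4.2.** Under these assumptions, if $n\le3$, the equilibrium points of every admissible game form a nonempty complete lattice.

*Proof.* By Lemma 2.3 b), it suffices to find a compact $X_{-i}$. (The device of eliminating one player also appears in [3].) For $n=2$, $X_{-1}=A_2$.

For $n=3$, two section maps are of the same type; say those of players 1 and 2 increase. Given $x,x'\in\mathbb K$, put $w=x\vee x'$. Then $(x_1,w_2,w_3)$ and $(w_1,x'_2,w_3)$ are feasible, and so is their meet $(x_1,x'_2,w_3)$. Thus $X_{-3}=A_1\times A_2$. The decreasing case is dual. □

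**Example 4.3.** Two buyers outbid each other and two sellers undercut each other, with all bids below all offers. Write $M=x_1\vee x_2$ and $\mu=x_3\wedge x_4$, and let

$$\mathbb K=\{x\in[-2,1]^2\times[-1,2]^2:M<\mu\},$$

$$f_1(x)=x_1-\frac{((x_1-x_2)^+)^2}{\mu-x_1},\qquad f_3(x)=-x_3-\frac{((x_4-x_3)^+)^2}{x_3-M}.$$

Define $f_2$ and $f_4$ by exchanging $1\leftrightarrow2$ and $3\leftrightarrow4$.

**Lemma 4.4.** Example 4.3 is admissible and satisfies the assumptions above. Its payoffs are continuous and its section maps are lower hemicontinuous. It has no equilibrium point.

*Proof.* The least element is $(-2,-2,-1,-1)$ and each $A_i$ is compact. The sections are $[-2,1]\cap(-\infty,\mu)$ for buyers and $[-1,2]\cap(M,\infty)$ for sellers. They are nested and lower hemicontinuous.

With $r=(x_1-x_2)^+/(\mu-x_1)$, one has $\partial f_1/\partial x_1=1-2r-r^2$, which increases in $x_{-1}$. Also $f_1\to-\infty$ as $x_1\uparrow\mu$. The other players are symmetric or dual, so the game is admissible.

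At an equilibrium point, a buyer whose bid is not above the other's has derivative $1$, and so must bid $1$. Hence $x_1=x_2=1$. Dually $x_3=x_4=-1$, which is infeasible. □

Thus Theorems 4.2 a) and 4.3 of [4] need a further hypothesis. The limit constructed there lies in $A_1\times\dots\times A_n$, but not necessarily in $\mathbb K$.

### 4.3. Networks of queues

Let $G$ be an acyclic directed graph on the players, labelled so that arcs go from smaller to larger labels. Player $i$ chooses a service rate $x_i\in[0,1]$. Let $\mathbb K_G$ be the set of rates such that, for every arc $i\to j$,

$$x_i<x_j\quad\text{or}\quad x_i=x_j\in\{0,1\}.$$

A single arc gives the tandem constraint used in [4]. The set $\mathbb K_G$ is a σ-compact sublattice with least and greatest elements. It is linked, since the rates can be set to $0$ in the order of the labels.

A *knot* is a set $W$ of nodes such that:

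- $W$ contains both ends of some arc;
- $W$ contains every directed path whose ends are in $W$;
- no node of $W$ has exactly one ancestor in $W$, or exactly one descendant in $W$.

**Lemma 4.5.** A point $s\in[0,1]^n$ is a lower corner of $\mathbb K_G$ if and only if $s_i\le s_j$ on all arcs, and no node $j$ with $0<s_j<1$ has exactly one ancestor $i$ with $s_i=s_j$. The dual statement, with descendants, describes upper corners.

*Proof.* The weak inequalities are necessary for $s$ to be a supremum of feasible points. They are also sufficient: subtract $(n+1-h)\delta$ from each $s_h\in(0,1)$ and let $\delta\downarrow0$.

Given these inequalities, (1) fails exactly when there are an arc $i\to j$ and a feasible $z$ with $z_{-i}\ge s_{-i}$ and $z_j=s_j=s_i\in(0,1)$. In that case another ancestor $h$ of $j$ with $s_h=s_j$ would give $z_h\ge z_j$, which is infeasible.

Conversely, if $i$ is the only such ancestor, then $i\to j$ is an arc. For small $\delta>0$, a suitable $z$ is obtained from $s$ by subtracting $\delta$ at $i$, keeping $s_j$, and adding $h\delta$ to every other $s_h\in(0,1)$. □

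**Theorem 4.6.** $\mathbb K_G$ has the equilibrium property if and only if $G$ has no knot.

*Proof.* By Theorem 3.4, it suffices to show that traps exist exactly when knots do. Given a knot $W$, let $s=t$ equal $1/2$ on $W$, $1$ on the other descendants of nodes of $W$, and $0$ elsewhere. This point is infeasible, and it is a trap by Lemma 4.5.

Conversely, let $(s,t)$ be a trap. Both corners are finite, because $\mathbb K_G$ has least and greatest elements. The point $x_h=s_h+\frac h{n+1}(t_h-s_h)$ lies in $[s,t]$, so it is infeasible. On an arc $i\to j$,

$$x_i\le s_i+\tfrac j{n+1}(t_i-s_i)\le x_j,$$

with equality throughout only if $s_i=t_i=s_j=t_j$. So for some $\tau\in(0,1)$, the set $W=\{h:s_h=t_h=\tau\}$ contains an arc. It contains all directed paths between its nodes.

If $h$ is an ancestor of $j\in W$ and $s_h=\tau$, then $\tau\le t_h\le t_j=\tau$, so $h\in W$. This observation, its dual and Lemma 4.5 show that $W$ is a knot. □

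**Corollary 4.7.**

a) If every node has at most one incoming arc, or every node has at most one outgoing arc, then $\mathbb K_G$ has the equilibrium property. This covers tandem lines of any length.

b) If every node is a source or a sink, then $\mathbb K_G$ has the equilibrium property if and only if the underlying undirected graph is a forest.

c) The network in which two nodes feed a third, which feeds two more, does not have the equilibrium property.

*Proof.* In a knot $W$, take the node of smallest label having an ancestor in $W$. It has at least two such ancestors, and each is joined to it by an arc. Together with the dual, this proves a). In b), the nodes of a cycle form a knot, and a knot without its isolated nodes induces a graph of minimum degree at least two. In c), the five nodes form a knot. □

### 4.4. Round–Robin optimization

Suppose that $\mathbb K$ has a least element. The Round–Robin algorithm of [4, 10] starts there and applies the least best responses $T_1,\dots,T_n$ cyclically.

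**Lemma 4.8.** In an admissible game, this sequence increases to a lower corner $s$ which is below every equilibrium point. If $s\in\mathbb K$, the payoffs are continuous and the section maps are lower hemicontinuous, then $s$ is the least equilibrium point.

*Proof.* As for $D$ in Theorem 3.3, the set $\{x:x\le T_ix\text{ for all }i\}$ is invariant. It contains the starting point, so the sequence increases. By induction it stays below every equilibrium point. For each $i$, the limit $s$ is the supremum of the terms at which $i$ has just moved, so it is a lower corner by Lemma 3.2 b).

The last assertion is the argument of [4, Theorem 4.3]. Approximate a deviation of player $i$ from $s$ by feasible deviations from these terms, and pass to the limit. □

A sufficient repair of the convergence result of [4] is therefore to require that every lower corner other than $-\infty$ be feasible. This holds for $\mathbb K_G$ when each node has at most one incoming arc. Indeed, if $s_i=s_j\in(0,1)$ on an arc $i\to j$, then $j$ and its ancestors with this value form a path, whose second node violates the condition of Lemma 4.5.
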